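\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\Ebl}{\mathcal E_{\beta,\lambda}}
\newcommand{\sq}{\Phi_{\mathrm{sq}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\title{\bfseries Exact Omniprediction with a Bounded\\Number of Arbitrary Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An omnipredictor is a single forecast that, after postprocessing, competes with the best hypothesis for every loss in a family. For general hypothesis classes, known constructions combine more and more hypotheses as the error shrinks. Bateni et al.~\cite{bateni} obtained zero error from one hypothesis when the class is a compact convex set of linear maps. We ask which loss families allow zero error with boundedly many hypotheses from an \emph{arbitrary} finite class.

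If the Bayes risks have curvature between $1/\beta$ and $\lambda$, then $\lceil\beta\lambda\rceil$ hypotheses are necessary and sufficient, for any number of labels. Forward selection under squared loss finds them. For losses within a factor $\kappa$ of a $k$-dimensional family, the worst-case count is exactly $k\lceil\kappa\rceil$. A general family admits a bounded count if and only if a parameter $D$, defined by diagonal dominance, is finite. The count then lies between $D$ and $O(D^2)$.

For curvature between $1/\beta$ and $\lambda$, we also show that $s\lceil\beta\lambda\rceil$ linear scores are necessary and sufficient to compete with every forecast built from $s$ linear scores and any link.
\end{abstract}

\section{Introduction}
An omnipredictor reports class probabilities once, and each user turns the report into an action for a loss of their own. Every user should do as well as with the hypothesis that is best for their loss~\cite{gkrsw}. A family of losses can have arbitrarily many different best hypotheses. The usual response is boosting or ensembling, which produces a forecast
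\[
 p(x)=\rho\big(h_1(x),\ldots,h_n(x)\big)
\]
with $n$ polynomial in the inverse error. We call the hypotheses $h_i$ its \emph{heads}.

Bateni, Hadizadeh, Hajiaghayi, JafariRaviz, and Taherijam~\cite{bateni} showed that this growth can sometimes be avoided. For matching losses and a compact convex set of linear maps, one member of the set and a link give an exact omnipredictor. Their proof finds a fixed point in coefficient space and needs convexity. Sparse linear models, decision trees, and neural networks do not form convex classes. Neither do the forecasts $\rho(Wx)$ that their theorem produces. We therefore ask: \emph{for which families of losses does a bounded number of heads give exact omniprediction, whatever the hypothesis class?}

\subsection{Main theorems}
The first two theorems give exact counts. The third treats all loss families. The last two concern linear scores and samples.

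Fix $K\ge2$, and let $(X,Y)$ be a random pair with $Y\in[K]$. Write $\Delta_K$ for the probability simplex, $u$ for its center, and $e_y$ for its vertices. As in~\cite{bateni}, we describe a loss by its negative Bayes risk. This is a continuous convex function $\Phi:\Delta_K\to\R$, called its \emph{entropy}. Write $\Psi\preceq\Phi$ if $\Phi-\Psi$ is convex. A head is any measurable function of $X$. For a finite set $S$ of heads, put
\[
 P_S=\E[e_Y\mid h(X),\,h\in S],\qquad I_\Phi(S)=\E\Phi(P_S).
\]
We abbreviate $\{h\}$ to $h$ and $S\cup\{h\}$ to $S+h$. The forecast $P_S$ has risk $-I_\Phi(S)$. We say that $S$ \emph{omnipredicts} a class $\cH$ for a family $\F$ of entropies if
\begin{equation}
 I_\Phi(S)\ge I_\Phi(h)\qquad\text{for all }\Phi\in\F,\ h\in\cH.
 \label{eq:omni}
\end{equation}
Section~\ref{sec:model} relates this to the usual definition. The \emph{head number} $N(\F)$ is the least $n$ such that, for every law and every nonempty finite class $\cH$, some $S\subseteq\cH$ with $|S|\le n$ satisfies~\eqref{eq:omni}. It may be infinite. We always assume that $\F$ has a nonaffine member.

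\paragraph{Smooth entropies.}
Let $\sq(q)=\|q\|_2^2/2$. For $0<1/\beta\le\lambda$, let $\Ebl$ consist of the entropies with $\sq/\beta\preceq\Phi\preceq\lambda\sq$. It contains the smooth family used in the learning theorems of~\cite{bateni}. \emph{Forward selection} starts with $S=\emptyset$ and repeatedly adds a head $h$ that minimizes $\E\|P_{S+h}-e_Y\|^2$. Equivalently, it maximizes $I_{\sq}(S+h)$.

\begin{theorem}[Smooth entropies]\label{thm:smooth}
For every $K\ge2$, we have $N(\Ebl)=\lceil\beta\lambda\rceil$. For every law and nonempty finite class, $\lceil\beta\lambda\rceil$ steps of forward selection give a set satisfying~\eqref{eq:omni} for $\Ebl$.
\end{theorem}

\paragraph{Families close to a finite-dimensional space.}
The next result allows the curvatures of different losses to have unbounded ratios.

\begin{theorem}[Joint dimension--curvature bound]\label{thm:dim}
Let $k\ge1$ and $\kappa\ge1$. Let $\mathcal B$ be a family of entropies whose linear span, modulo affine functions, has dimension at most $k$. Suppose that every $\Phi\in\F$ satisfies $\Psi\preceq\Phi\preceq\kappa\Psi$ for some $\Psi\in\mathcal B$. Then
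\[
 N(\F)\le k\lceil\kappa\rceil.
\]
For every $K$, $k$, and $\kappa$, some such family attains equality.
\end{theorem}

\paragraph{General families.}
A \emph{refinement} $\nu$ is the law of a pair $(P,Q)$ in $\Delta_K^2$ with $\E[Q\mid P]=P$. It describes new information that updates a forecast from $P$ to $Q$. Its value for $\Phi$ is
\[
 \nu(\Phi)=\E\Phi(Q)-\E\Phi(P)\ge0.
\]
The \emph{diagonal dimension} $D(\F)$ is the supremum of the integers $n$ for which there are $\Phi_1,\ldots,\Phi_n\in\F$ and refinements $\nu_1,\ldots,\nu_n$ with
\begin{equation}
 \nu_i(\Phi_i)>\sum_{j\ne i}\nu_j(\Phi_i)\qquad(i\in[n]).
 \label{eq:diag}
\end{equation}
In words, each loss values its own refinement more than all the others together.

\begin{theorem}[Characterization]\label{thm:char}
Every family $\F$ satisfies
\[
 D(\F)\le N(\F)\le6400\,D(\F)^2.
\]
Suppose $D=D(\F)$ is finite. For every law and nonempty finite class $\cH$, there is also a random $S\subseteq\cH$ with $|S|\le80D$ such that
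\[
 \Pr\big[I_\Phi(S)\ge I_\Phi(h)\text{ for all }\Phi\in\F\big]\ge1/2
 \qquad\text{for each }h\in\cH.
\]
This randomized guarantee needs at least $D/2$ heads in the worst case.
\end{theorem}

\paragraph{Linear scores against arbitrary links.}
In~\cite{bateni}, $K-1$ linear scores compete with all linear \emph{actions}. We now give the competitor a link as well.

\begin{theorem}[Exact score count]\label{thm:scores}
Fix $K\ge2$ and $s\ge1$, and put $m=\lceil\beta\lambda\rceil$. For every law on $\R^d\times[K]$ and every $\varepsilon>0$, there is a linear $W:\R^d\to\R^{sm}$ with
\[
 I_\Phi(W)\ge I_\Phi(V)-\varepsilon
 \qquad\text{for all }\Phi\in\Ebl\text{ and all linear }V:\R^d\to\R^s.
\]
If $X$ has a density, one can take $\varepsilon=0$.

Conversely, there are a law with bounded features and an $\varepsilon_0>0$ with the following property. Every forecast that uses fewer than $sm$ linear scores has, for some $\Phi\in\Ebl$, risk at least $\varepsilon_0$ above that of a forecast with $s$ scores and a Lipschitz link. For $K=2$ and $s=1$, this link can be taken nondecreasing.
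\end{theorem}

\paragraph{A sample bound.}
The gradient of $\Phi\in\Ebl$ is Lipschitz and so extends to the closed simplex. Put $L_\Phi(q,y)=-\Phi(q)+\langle\nabla\Phi(q),q-e_y\rangle$.

\begin{proposition}[Learning with Boolean heads]\label{prop:learn}
Let $\cH$ be a countable class of $\{0,1\}$-valued heads with VC dimension $v\ge1$, and put $m=\lceil\beta\lambda\rceil$. Run $m$ steps of forward selection on
\[
 n\ge C_m\lambda^2\big(v+\log(1/\delta)\big)/\varepsilon^2
\]
i.i.d.\ examples. Let $\widehat p$ report the empirical label frequencies in each cell of the selected heads, and $u$ in empty cells. With probability at least $1-\delta$,
\[
 \E L_\Phi(\widehat p(X),Y)\le-I_\Phi(h)+\varepsilon
 \qquad\text{for all }\Phi\in\Ebl,\ h\in\cH.
\]
The constant $C_m$ depends only on $m$, and in particular not on $K$.
\end{proposition}

\subsection{Significance and comparison}
\paragraph{No structure on the class.}
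The head counts do not depend on the accuracy or on the size of the class. The heads may be correlated in any way, and they may be informative only jointly, as in a parity. The forecast $P_S$ is calibrated, and it competes with the best postprocessing of each head. Table~\ref{tab:overview} compares these guarantees with earlier ones.

\paragraph{Curvature costs heads and no accuracy.}
Comparing curvatures is a standard way to pass from one loss to another. It loses a multiplicative factor in the excess risk over the Bayes predictor. Theorem~\ref{thm:smooth} moves this factor into the number of heads, and no error remains. For example, if $\beta\lambda\le2$, then the best head for squared loss and its best partner serve the whole infinite-dimensional family.

\paragraph{Scope.}
The link in $P_S$ is a conditional expectation. For Boolean heads it is a table with $2^{|S|}$ entries. For real-valued heads we prove no slope bound, in contrast to~\cite{bateni}. We claim no efficient algorithm. The counts in Theorems~\ref{thm:smooth}, \ref{thm:dim}, and~\ref{thm:scores} are sharp, but the deterministic bounds in Theorem~\ref{thm:char} leave a quadratic gap.

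\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Class & Losses & Heads & Error\\
\midrule
Bounded linear~\cite{hty} & Binary matching & $O(1/\varepsilon^2)$ & $\varepsilon$\\
Convex set of linear maps~\cite{bateni} & Matching & $1$ & $0$\\
General~\cite{gt} & Bounded binary proper & $O(1/\varepsilon)$ & $\varepsilon$\\
\midrule
Any finite class & $\Ebl$ & $\lceil\beta\lambda\rceil$ & $0$\\
Any finite class & Within $\kappa$ of dimension $k$ & $k\lceil\kappa\rceil$ & $0$\\
Any finite class & Diagonal dimension $D$ & $O(D^2)$ & $0$\\
\bottomrule
\end{tabular}
\caption{Sufficient numbers of heads. The last three rows are proved here. Proposition~\ref{prop:infinite} extends them to infinite classes.}
\label{tab:overview}
\end{table}

\subsection{Related work}
\paragraph{Omniprediction and representation size.}
The constructions of Gopalan et al.~\cite{gkrsw,lossoi} use boosting. Gibbs and Tibshirani~\cite{gt} ensemble one hypothesis for each threshold on a grid. Hu, Tian, and Yang~\cite{hty} use $O(1/\varepsilon^2)$ single-index heads, also for bi-Lipschitz links. Casacuberta et al.~\cite{imitating} handle smooth losses with $O(1/\varepsilon)$ calls to a conditional multiaccuracy oracle. These methods cover larger families than $\Ebl$, but their sizes grow with $1/\varepsilon$. The exact theorem of~\cite{bateni} is the closest earlier result and the source of our question. Gollakota et al.~\cite{ggks} use curvature comparison to obtain multiplicative guarantees for single-index models. Rivkin, Okoroafor, and Kim~\cite{rok} show that the sample exponent for all Lipschitz losses grows with $K$. Proposition~\ref{prop:learn} concerns fewer losses and Boolean heads.

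\paragraph{Choosing information sources.}
The set function $I_\Phi$ is the value of information studied by Chen and Waggoner~\cite{cw}. It need not be submodular, so the classical analysis of greedy selection~\cite{nwf} does not apply. De Oliveira, Ishii, and Lin~\cite{oil} bound the number of sources needed in \emph{one} decision problem with unknown correlations, by a Carath\'eodory argument. Here the correlations are known, and one set of sources must serve a family of decision problems.

\paragraph{The tools we use.}
The labelling argument behind Theorem~\ref{thm:dim} is in the tradition of Scarf's lemma~\cite{scarf}. The diagonal dimension is a relative of the total sensitivity of Langberg and Schulman~\cite{ls}. The random set in Theorem~\ref{thm:char} comes from a leave-one-out count, as in the sampling lemma of G\"artner and Welzl~\cite{gw}. A minimax step follows, as in the construction of stable lotteries over committees~\cite{cjmw}. The monotone case of Theorem~\ref{thm:scores} uses the reflection argument of~\cite{bateni}.

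\paragraph{Organization.}
Section~\ref{sec:model} discusses the model and two examples. Section~\ref{sec:tech} analyzes forward selection and outlines the other arguments. Section~\ref{sec:learn} proves the sample bound. Appendices~\ref{app:dim} and~\ref{app:char} prove the dimension bound and the characterization. Appendix~\ref{app:sharp} proves sharpness and the score count, and Appendix~\ref{app:examples} treats the examples.

\section{Model, Examples, and Consequences}\label{sec:model}
\subsection{From entropies to losses}
Let $\ell(a,y)$ be a measurable loss that is bounded below. Suppose it has a measurable Bayes rule and Bayes risk $\min_a\sum_yq_y\ell(a,y)=-\Phi(q)$. Condition on the heads in $S$. The Bayes action at $P_S$ has conditional risk $-\Phi(P_S)$, and no action determined by these heads has less. Hence~\eqref{eq:omni} says that acting on $P_S$ is at least as good as every rule $x\mapsto a(h(x))$ with $h\in\cH$. In particular, it is at least as good as playing $h(x)$ when that is an action. So~\eqref{eq:omni} implies omniprediction in the usual sense, with zero error.

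Our lower bounds also hold in the usual sense. Their competitors are calibrated forecasts $h$, meaning that $\E[e_Y\mid h]=h$. Under a proper loss with entropy $\Phi$, such a competitor has risk $-I_\Phi(h)$ without postprocessing.

If $S\subseteq S'$, then $(P_S,P_{S'})$ is a refinement by the tower property. Jensen's inequality therefore gives
\begin{equation}
 0\le I_\Theta(S')-I_\Theta(S)\le I_\Psi(S')-I_\Psi(S)
 \qquad\text{whenever }0\preceq\Theta\preceq\Psi.
 \label{eq:mono}
\end{equation}
Also, $I_\Phi(S)$ is linear in $\Phi$, and it is independent of $S$ when $\Phi$ is affine.

\subsection{Infinite classes}
An infinite class may have no best head, even for one loss. Allowing an arbitrarily small error removes this obstacle without adding heads.

\begin{proposition}\label{prop:infinite}
Let $\F$ be totally bounded in the uniform norm, modulo affine functions. For every law, every nonempty class $\cH$, and every $\varepsilon>0$, some finite $S\subseteq\cH$ with $|S|\le N(\F)$ satisfies~\eqref{eq:omni} up to an additive $\varepsilon$.
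\end{proposition}
\begin{proof}
Choose a finite $\varepsilon/3$-net $\{\Phi_i\}\subseteq\F$. Choose heads $h_i$ with $I_{\Phi_i}(h_i)\ge\sup_hI_{\Phi_i}(h)-\varepsilon/3$. Let $S$ be a smallest subset of $\{h_i\}$ that omnipredicts this finite class. If $\Phi_i$ is the net point for $\Phi$, then
\[
 I_\Phi(S)-I_\Phi(h)\ge I_{\Phi_i}(S)-I_{\Phi_i}(h)-2\varepsilon/3\ge-\varepsilon.\qedhere
\]
\end{proof}

Every uniformly Lipschitz family is totally bounded in this sense, and so is $\Ebl$. The lower bound in Theorem~\ref{thm:char} has a positive gap on each of its instances. Thus, for a totally bounded family, the worst-case number of heads stays bounded as $\varepsilon\to0$ exactly when $D(\F)<\infty$.

\subsection{Two binary families}
For $K=2$, regard an entropy as a function of $t=q_1\in[0,1]$.

\begin{proposition}\label{prop:examples}
\textup{(a)} For $k\ge1$, the polynomials of degree at most $k+1$ that are convex on $[0,1]$ have head number exactly $k$.

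\textup{(b)} For $p\ge1$, the family $\{|t-a|^p:a\in[0,1]\}$ has finite head number if and only if $p\ge2$.
\end{proposition}

Part (a) extends the fact that one head suffices for squared loss. Part (b) uses the general characterization. For $p=3$, for example, the span is infinite-dimensional, and no two members have comparable curvature.

\section{Our Approach and Techniques}\label{sec:tech}
\subsection{Forward selection: surplus on one loss pays for the others}
A smooth entropy is the sum of a quadratic part and a convex remainder. The first selected head matches every competitor on the quadratic part. Suppose that a competitor is still ahead on the remainder at the end. Then it was a useful addition at every step, so every step gained at least that much on the quadratic part. These gains add up to the competitor's lead.

\begin{lemma}[Selection lemma]\label{lem:select}
Let $m\ge1$ be an integer, and let $\Psi,\Phi$ be entropies with $\Psi\preceq\Phi\preceq m\Psi$. Suppose that $\emptyset=S_0\subseteq\cdots\subseteq S_m$ and a head $h$ satisfy
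\[
 I_\Psi(S_{t+1})\ge I_\Psi(S_t+h)-\eta\qquad(0\le t<m).
\]
Then $I_\Phi(S_m)\ge I_\Phi(h)-m\eta$.
\end{lemma}
\begin{proof}
If $m=1$, then $\Phi-\Psi$ is affine and the claim is the hypothesis. Otherwise write $\Phi=\Psi+(m-1)\Theta$, so that $0\preceq\Theta\preceq\Psi$. Put $\delta=I_\Theta(h)-I_\Theta(S_m)$. For $1\le t<m$, inequality~\eqref{eq:mono} gives
\[
 I_\Psi(S_{t+1})-I_\Psi(S_t)+\eta
 \ge I_\Psi(S_t+h)-I_\Psi(S_t)
 \ge I_\Theta(S_t+h)-I_\Theta(S_t)\ge\delta.
\]
Add these inequalities to $I_\Psi(S_1)+\eta\ge I_\Psi(h)$. The result is
\[
 I_\Psi(S_m)+m\eta\ge I_\Psi(h)+(m-1)\delta,
\]
which rearranges to the claim.
\end{proof}

Taking $\Psi=\sq/\beta$ and $\eta=0$ proves the upper bound in Theorem~\ref{thm:smooth}.

\subsection{Dimension: a fixed point in the space of risks}
For Theorem~\ref{thm:dim}, each selection step must be as good as the best single addition for \emph{every} $\Psi\in\mathcal B$. We show that $k$ heads can achieve this. The class has no convex structure, but its vectors of risks lie in a $k$-dimensional space. One direction in this space improves all normalized risks equally. It does not change which comparison is most violated, so we remove it.

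We triangulate the remaining $k-1$ dimensions. Each vertex is labelled by a head that repairs its most violated comparison, so each simplex carries at most $k$ heads. Brouwer's theorem finds a point that is a mixture of the risk vectors of its own label sets. At that point the most violated comparison is already repaired, and hence all comparisons are.

\subsection{The characterization: controlling complementary heads}
If the values of different heads simply added, then $n$ indispensable heads would give~\eqref{eq:diag} at once. In general, the value of a head depends on which other heads are present. For each loss we compare two numbers: the surplus when its own head is present and the deficit when it is absent. The share of the surplus in their sum increases as other heads are added, and it stays in $[0,1]$. At some set size this share is therefore almost constant on average.

At that size, either adding heads to a random set or deleting heads from a random set gives $\Omega(n)$ diagonally dominant refinements. Thus only $O(D)$ heads can be indispensable. The same bound holds for \emph{sets} of heads. We apply it to single heads to build the random set, and then to independent copies of that set to remove the randomness. The two applications give $O(D^2)$.

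\section{Statistical Learning with Few Heads}\label{sec:learn}
Lemma~\ref{lem:select} reduces the statistical problem to uniform convergence for squared loss alone.

\begin{proof}[Proof of Proposition~\ref{prop:learn}]
Write $\E_n$ for the sample average. Let $\zeta$ be the supremum of $|(\E_n-\E)\tfrac12\|p(X)-e_Y\|^2|$ over all $\Delta_K$-valued functions $p$ of at most $m$ heads. The smallest half-squared risk of a function of $S$ is $\frac12-I_{\sq}(S)$. Hence empirical forward selection satisfies the hypothesis of Lemma~\ref{lem:select} for every $h$, with $\Psi=\sq/\beta$ and $\eta=2\zeta/\beta$.

The fitted table satisfies $\frac12\E\|\widehat p-P_{S_m}\|^2\le2\zeta$. Under $L_\Phi$, its excess risk over $P_{S_m}$ is the expected Bregman divergence of $\Phi$, which is at most $2\lambda\zeta$. Since $m\le2\beta\lambda$, the total error is at most $2m\zeta/\beta+2\lambda\zeta\le6\lambda\zeta$.

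Let $c$ range over the cells determined by at most $m$ heads. These form a class of VC dimension $O_m(v)$. Expanding the square in each cell gives
\[
 \zeta\le2^m\Big[\sup_c|(\E_n-\E)\mathbf1_c|
 +\Big(\sum_y\sup_c|(\E_n-\E)\mathbf1_c\mathbf1_{Y=y}|^2\Big)^{1/2}\Big].
\]
A countable class of subsets of an event $A$ with VC dimension at most $v'\ge1$ has expected squared uniform deviation $O(v'\Pr(A)/n)$ \cite[Theorems 2.6.7 and 2.14.1]{vw}. Apply this to the whole space and to each event $\{Y=y\}$. The probabilities of these events sum to one, so $\E\zeta=O_m(\sqrt{v/n})$. The loss lies in $[0,1]$, so bounded differences give $\zeta\le\E\zeta+\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.
\end{proof}

\section{Further Questions}
Is $N(\F)=O(D(\F))$? A test case is the family of all convex quadratic entropies $q^\top Aq$. Theorem~\ref{thm:dim} gives $N\le K(K-1)/2$, whereas $D\le2K-3$. To see the latter, let $C_i=\E(Q-P)(Q-P)^\top$ under $\nu_i$, and put $C=\sum_iC_i$. Condition~\eqref{eq:diag} forces $\tr(C^\dagger C_i)>1/2$, and these traces sum to at most $K-1$. It would also be useful to know how many calls to an optimization oracle are needed to find the $k$ heads for a $k$-dimensional family. Finally, how steep must the link in Theorem~\ref{thm:scores} be when the competitors' links have a prescribed slope?

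\medskip
\noindent\textbf{AI Use Statement.} An AI model produced the results and the text. The proofs have not been formally verified.

\appendix
\section{Proof of the dimension bound}\label{app:dim}
\begin{lemma}[Monotone set functions of bounded rank]\label{lem:rank}
Let $\cH$ be a nonempty finite set and $k\ge1$. Let $\mathcal C$ be a family of nondecreasing functions $f:2^{\cH}\to\R$ with $f(\emptyset)=0$, whose linear span has dimension at most $k$. Then some $S$ with $|S|\le k$ satisfies $f(S)\ge\max_hf(h)$ for all $f\in\mathcal C$.
\end{lemma}
\begin{proof}
Suppose not. Keep one violated function for each $S$ with $|S|\le k$, and discard the others. Now $\mathcal C$ is finite. Each remaining function is nonzero, so we may scale it to have $f(\cH)=1$. Choose $h_f$ maximizing $f(h)$, and define $M(S)\in\R^{\mathcal C}$ by
\[
 M_f(S)=f(S)-f(h_f).
\]
There is a $\gamma>0$ such that $\min_fM_f(S)\le-\gamma$ whenever $|S|\le k$.

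The affine hull of all the vectors $M(S)$ has dimension at most $k$. Its direction space contains $M(\cH)-M(\emptyset)=\mathbf1$. Let $\pi$ be the orthogonal projection onto $\mathbf1^\perp$. Then the polytope
\[
 \Sigma=\operatorname{conv}\{\pi M(S):S\subseteq\cH\}
\]
has dimension at most $k-1$. Triangulate it by simplices of sup-norm diameter less than $\gamma/2$. For each vertex $z$, let $f[z]$ index a smallest coordinate of $z$. For each simplex $\sigma$ of the triangulation, of any dimension, put
\[
 S_\sigma=\{h_{f[z]}:z\text{ is a vertex of }\sigma\}.
\]
This set has at most $k$ elements.

Define $x:\Sigma\to\R^{\mathcal C}$ to equal $M(S_\sigma)$ at the barycenter of $\sigma$, and extend it affinely over the barycentric subdivision. Then $\pi\circ x$ is a continuous self-map of $\Sigma$. By Brouwer's theorem it has a fixed point $z$.

The point $z$ is a convex combination of the barycenters of a chain $\sigma_1\subset\cdots\subset\sigma_l$. The vector $x(z)$ is the same combination of the vectors $M(S_{\sigma_j})$. Let $z'$ be a vertex of $\sigma_1$, and put $g=f[z']$. Every $S_{\sigma_j}$ contains $h_g$, so $x_g(z)\ge0$. Every $S_{\sigma_j}$ is contained in $S_{\sigma_l}$, so $M(S_{\sigma_l})\ge x(z)$ coordinatewise. Finally, $x(z)-z$ is a multiple of $\mathbf1$, and both $z$ and $z'$ lie in $\sigma_l$. Hence, for every $f$,
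\[
 M_f(S_{\sigma_l})\ge x_f(z)-x_g(z)=z_f-z_g>z'_f-z'_g-\gamma\ge-\gamma.
\]
This contradicts the choice of $\gamma$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:dim}]
Put $m=\lceil\kappa\rceil$ and $S_0=\emptyset$. Given $S_t$, consider the functions
\[
 A\longmapsto I_\Psi(S_t\cup A)-I_\Psi(S_t),\qquad\Psi\in\mathcal B.
\]
They are nondecreasing by~\eqref{eq:mono}. They depend linearly on $\Psi$ and vanish for affine $\Psi$, so their span has dimension at most $k$. By Lemma~\ref{lem:rank}, we can add at most $k$ heads to obtain $S_{t+1}$ with $I_\Psi(S_{t+1})\ge I_\Psi(S_t+h)$ for all $\Psi\in\mathcal B$ and $h\in\cH$. By Lemma~\ref{lem:select} with $\eta=0$, the set $S_m$ satisfies~\eqref{eq:omni}. It has at most $km$ elements.
\end{proof}

\section{Proof of the characterization}\label{app:char}
\subsection{The lower bound}\label{app:lower}
Suppose~\eqref{eq:diag} holds. Draw $J$ uniformly from $[n]$, draw $(P,Q)$ from $\nu_J$, and draw $Y$ from $Q$. Put $X=(J,P,Q)$. Let $h_i=Q$ if $J=i$ and $h_i=P$ otherwise. Then $\E[e_Y\mid J,P,h_i]=h_i$. Thus $h_i$ is calibrated, and
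\[
 I_{\Phi_i}(h_i)=\E\Phi_i(P)+\nu_i(\Phi_i)/n.
\]
Let $Q_i=P$ if $J=i$ and $Q_i=Q$ otherwise. Every $h_j$ with $j\ne i$ is a function of $(J,P,Q_i)$, and $\E[e_Y\mid J,P,Q_i]=Q_i$. If $S\subseteq\{h_j:j\ne i\}$, it follows that
\[
 I_{\Phi_i}(S)\le\E\Phi_i(Q_i)
 =\E\Phi_i(P)+\frac1n\sum_{j\ne i}\nu_j(\Phi_i)<I_{\Phi_i}(h_i).
\]
All $n$ heads are therefore needed, and $N(\F)\ge D(\F)$. A random set as in Theorem~\ref{thm:char} must contain each $h_i$ with probability at least $1/2$. Its expected size is then at least $n/2$.

\subsection{Few sets are indispensable}
Assume that $D=D(\F)$ is finite, and fix a law and a finite class. Say that $S$ \emph{dominates} $B$ if $I_\Phi(S)\ge I_\Phi(B)$ for all $\Phi\in\F$. This relation is transitive, and every set dominates its subsets.

\begin{lemma}\label{lem:helly}
In any finite list of sets of heads, fewer than $40D$ entries fail to be dominated by the union of the other entries.
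\end{lemma}
\begin{proof}
Put $w=4D$ and $n=10w$. If the claim fails, keep $n$ undominated entries $B_1,\ldots,B_n$. They remain undominated in the shorter list. Write $B_A=\bigcup_{j\in A}B_j$, and choose $\Phi_i\in\F$ with $I_{\Phi_i}(B_i)>I_{\Phi_i}(B_{[n]-i})$. The function
\[
 g_i(A)=I_{\Phi_i}(B_A)-I_{\Phi_i}(B_i)
\]
is nondecreasing. It is nonnegative if $i\in A$ and negative otherwise. For $A\subseteq A'$, the refinement $(P_{B_A},P_{B_{A'}})$ has value $g_i(A')-g_i(A)$ for $\Phi_i$.

For $i\notin A$, define the deficit, the surplus, and the share of the surplus by
\[
 a_i(A)=-g_i(A)>0,\qquad b_i(A)=g_i(A+i)\ge0,\qquad
 r_i(A)=\frac{b_i(A)}{a_i(A)+b_i(A)}.
\]
As $A$ grows, $a_i$ is nonincreasing and $b_i$ is nondecreasing. Hence $r_i$ is nondecreasing, with values in $[0,1)$.

\emph{Step 1: the share controls the cross values.}
Fix $i\notin A$, and write $a=a_i(A)$ and $b=b_i(A)$. For $j\notin A+i$, put $a'=a_i(A+j)\le a$. Then
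\begin{equation}
 r_i(A+j)-r_i(A)\ge\frac b{a'+b}-\frac b{a+b}
 \ge\frac{b(a-a')}{(a+b)^2}
 =r_i(A)\,\frac{g_i(A+j)-g_i(A)}{g_i(A+i)-g_i(A)}.
 \label{eq:up}
\end{equation}
For $j\in A$, put $b'=b_i(A-j)\le b$ and $A'=A+i$. Then
\begin{equation}
 r_i(A)-r_i(A-j)\ge\frac b{a+b}-\frac{b'}{a+b'}
 \ge\frac{a(b-b')}{(a+b)^2}
 =(1-r_i(A))\,\frac{g_i(A')-g_i(A'-j)}{g_i(A')-g_i(A'-i)}.
 \label{eq:down}
\end{equation}

\emph{Step 2: choose a set size.}
Let $\bar r_t$ be the average of $r_i(A)$ over all pairs with $|A|=t$ and $i\notin A$. The sum of $\bar r_{t+1}-\bar r_{t-1}$ over the $8w$ values $w\le t<9w$ telescopes to at most $2$. Choose such a $t$ with
\begin{equation}
 \bar r_{t+1}-\bar r_{t-1}\le\frac1{4w}.
 \label{eq:flat}
\end{equation}
Let $\theta$ be the fraction of the pairs with $|A|=t$ for which $r_i(A)\ge1/2$.

\emph{Step 3: add entries.}
Draw disjoint sets $A,J\subseteq[n]$ uniformly, with $|A|=t$ and $|J|=w$. For $j\in J$, let $\nu_j$ be the refinement from $A$ to $A+j$. Call $i\in J$ good if
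\[
 r_i(A)\ge\tfrac12\qquad\text{and}\qquad
 \sum_{j\in J-i}\big[r_i(A+j)-r_i(A)\big]<\tfrac12.
\]
By~\eqref{eq:up}, a good index satisfies $\sum_{j\in J-i}\nu_j(\Phi_i)<\nu_i(\Phi_i)$. The good indices thus satisfy~\eqref{eq:diag}, so there are at most $D=w/4$ of them. For a uniformly random $i\in J$, the displayed sum is nonnegative and has mean $(w-1)(\bar r_{t+1}-\bar r_t)$. Markov's inequality gives
\[
 \theta\le\tfrac14+2(w-1)(\bar r_{t+1}-\bar r_t).
\]

\emph{Step 4: delete entries.}
Draw $J\subseteq A'\subseteq[n]$ uniformly, with $|J|=w$ and $|A'|=t+1$. For $j\in J$, let $\nu_j$ be the refinement from $A'-j$ to $A'$. Now call $i\in J$ good if
\[
 r_i(A'-i)<\tfrac12\qquad\text{and}\qquad
 \sum_{j\in J-i}\big[r_i(A'-i)-r_i(A'-i-j)\big]<\tfrac12.
\]
By~\eqref{eq:down}, the good indices again satisfy~\eqref{eq:diag}. For a uniformly random $i\in J$, the pair $(i,A'-i)$ is uniform among the pairs of size $t$. The displayed sum has mean $(w-1)(\bar r_t-\bar r_{t-1})$. As before,
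\[
 1-\theta\le\tfrac14+2(w-1)(\bar r_t-\bar r_{t-1}).
\]
Adding the two bounds and using~\eqref{eq:flat} gives $1\le\frac12+\frac{w-1}{2w}<1$, a contradiction.
\end{proof}

\subsection{Random and deterministic sets}
\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:char}]
Put $T=40D$. Let $\mu$ be any distribution on $\cH$, and draw $h_0,\ldots,h_{2T}$ independently from it. By Lemma~\ref{lem:helly} and symmetry, $\{h_1,\ldots,h_{2T}\}$ fails to dominate $h_0$ with probability at most $T/(2T+1)<1/2$. So for every $\mu$, some set of at most $2T$ heads dominates $h\sim\mu$ with probability at least $1/2$. Apply the minimax theorem for finite games. It gives a distribution $\Lambda$ on sets of at most $2T=80D$ heads such that each fixed $h$ is dominated with probability at least $1/2$. This is the randomized guarantee.

Now suppose that every set $S$ with $|S|\le4T^2$ fails to dominate some head $h[S]$. Draw $B_1,\ldots,B_{2T}$ independently from $\Lambda$, and put $U_i=\bigcup_{j\ne i}B_j$. Then $|U_i|\le4T^2$, and $B_i$ is independent of $h[U_i]$. Hence $B_i$ dominates $h[U_i]$ with probability at least $1/2$. When it does, transitivity shows that $U_i$ does not dominate $B_i$. The expected number of undominated entries is therefore at least $T$, contrary to Lemma~\ref{lem:helly}. Thus $N(\F)\le4T^2=6400D^2$.
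\end{proof}

\section{Sharpness and the score count}\label{app:sharp}
\subsection{Entropies with localized curvature}\label{app:local}
Fix $n\ge1$ and a unit vector $v\perp\mathbf1$. Choose $\tau>0$ so that $q(t)=u+\tau tv$ is interior to $\Delta_K$ for $0\le t\le3n+1$. For $j\in[n]$, let $\psi_j$ be a second primitive of the indicator of $[3j-1,3j+1]$. Put
\[
 \Theta_j(q)=\tau^2\psi_j\big(\langle q-u,v\rangle/\tau\big).
\]
Then $0\preceq\Theta_j\preceq\sq$. Let $\nu_i$ be the refinement from $q(3i)$ to $q(3i\pm1)$ with a fair sign. We have $\nu_i(\sq)=\nu_i(\Theta_i)=\tau^2/2$, and $\nu_i(\Theta_j)=0$ for $j\ne i$.

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:smooth} and~\ref{thm:dim}]
For Theorem~\ref{thm:smooth}, put $\kappa=\beta\lambda$ and
\begin{equation}
 \Phi_j=\beta^{-1}\big(\sq+(\kappa-1)\Theta_j\big)\in\Ebl.
 \label{eq:hard}
\end{equation}
Then $\nu_i(\Phi_j)=\tau^2\omega_{ij}/(2\beta)$, where $\omega_{jj}=\kappa$ and $\omega_{ij}=1$ for $i\ne j$. Take $n=\lceil\kappa\rceil$. Condition~\eqref{eq:diag} holds because $\kappa>n-1$, and Appendix~\ref{app:lower} gives $N\ge n$.

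For Theorem~\ref{thm:dim}, take $n=k\lceil\kappa\rceil$ and split $[n]$ into $k$ equal groups. For each group $G$, put $\Psi_G=\sum_{j\in G}\Theta_j$. For $j\in G$, the entropy $\Psi_G+(\kappa-1)\Theta_j$ lies between $\Psi_G$ and $\kappa\Psi_G$. These $n$ entropies satisfy~\eqref{eq:diag}, again because $\kappa>\lceil\kappa\rceil-1$.
\end{proof}

\paragraph{Why convexity is needed for one head.}
The existence theorem of~\cite{bateni} allows all the entropies~\eqref{eq:hard} for a fixed $\beta$, with no bound on $\lambda$. In the instance of Appendix~\ref{app:lower}, replace the feature vector by the list of Bayes actions $(\nabla\Phi_i(h_i))_{i\in[n]}$. Let the coefficient set consist of the $n$ linear maps that extract one entry of this list. The $i$th map has matching risk $-I_{\Phi_i}(h_i)$, and every forecast built from the other maps has larger risk. So without convexity, no bounded number of maps from the coefficient set suffices in that theorem.

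\subsection{Proof of Theorem~\ref{thm:scores}}
\paragraph{The upper bound.}
Use the linear maps $\R^d\to\R^s$ as heads. Run $m$ steps of forward selection, each within $\varepsilon/m$ of the supremum for $\Psi=\sq/\beta$. Stack the selected maps into $W$ and apply Lemma~\ref{lem:select}.

If $X$ has a density, each supremum is attained. Let $E$ be the current row space. By monotonicity, it suffices to maximize over the subspaces $E'\supseteq E$ of dimension $\min\{d,\dim E+s\}$. These form a compact set. Let $f_y$ be the density of the projection of $X$ onto $E'$, restricted to the event $Y=y$, and put $f=(f_1,\ldots,f_K)$. Then $I_{\sq}=\int_{E'}\|f\|_2^2/(2\|f\|_1)$, and the integrand is a Lipschitz function of $f\ge0$. Nearby subspaces differ by rotations close to the identity. Rotations act continuously on $L^1$, and taking marginals contracts $L^1$. Hence $I_{\sq}$ is continuous in $E'$.

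\paragraph{The hard instances.}
Use the entropies~\eqref{eq:hard}, with $n$ chosen below. Let $J$ be uniform on $[n]$. Independently, let $U=(U_1,\ldots,U_n)$ be uniform on the unit ball of $(\R^s)^n$. Let $f$ be a Lipschitz function from the unit ball of $\R^s$ to $[-1,1]$. Write $\bar f$ and $\sigma^2$ for the mean and variance of $f(U_1)$. Put $X=(J,U)$, and draw $Y$ from $q(3J+f(U_J))$.

On $[3i-1,3i+1]$, the function $\Phi_j(q(t))$ is quadratic with second derivative $\tau^2\omega_{ij}/\beta$. Put $c=\tau^2/(2\beta n)$. For every orthogonal projection $\Pi$ of $\R^{sn}$, it follows that
\begin{equation}
 I_{\Phi_j}(J,\Pi U)-I_{\Phi_j}(J)
 =c\sum_i\omega_{ij}\Var\big(\E[f(U_i)\mid\Pi U]\big).
 \label{eq:gain}
\end{equation}
A forecast with $r$ linear scores is a function of $(J,\Pi U)$ for some $\Pi$ of rank at most $r$. So~\eqref{eq:gain} bounds its gain over the best forecast based on $J$.

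Define the competitor $p_j=q(3j+f(U_j))$ if $J=j$, and $p_j=q(3J+\bar f)$ otherwise. It is calibrated, and its gain for $\Phi_j$ is $c\kappa\sigma^2$. It is a function of the $s$ scores $3J\mathbf1+U_j$, which lie in $n$ unit balls at distance at least one from each other. The argument of $q$ is a Lipschitz function on the union of these balls. Extend it to a Lipschitz function $\R^s\to[2,3n+1]$. This gives a Lipschitz link for $p_j$.

It remains to choose $n$ and $f$. For every $\Pi$ of rank less than $sm$, the sum in~\eqref{eq:gain} must fall below $\kappa\sigma^2$ for some $j$, by a margin independent of $\Pi$.

\paragraph{General links.}
Take $n=m$ and $f(z)=\cos(L\|z\|^2)$ with $L$ large. By the Riemann--Lebesgue lemma, $\sigma^2\to1/2$ as $L\to\infty$. The kernel of $\Pi$ contains a unit vector $w=(w_1,\ldots,w_m)$. Choose $j$ with $\|w_j\|^2\ge1/m$.

Let $\Pi_w$ be the projection onto $w^\perp$. Given $\Pi_wU$, the vector $U$ is uniform on a chord in direction $w$. Along this chord, $f(U_j)=\cos(at^2+bt+b')$ with $a\ge L/m$. The Fresnel integrals are bounded, so the integral over the chord is $O(\sqrt{m/L})$. Integrating over all chords gives
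\[
 \E\big|\E[f(U_j)\mid\Pi_wU]\big|\le C/\sqrt L,
\]
where $C$ depends only on $s$ and $m$. Since $|f|\le1$ and $\Pi U$ is a function of $\Pi_wU$, the $j$th variance in~\eqref{eq:gain} is at most $C/\sqrt L$. The sum is therefore at most $(m-1)\sigma^2+\kappa C/\sqrt L$. Because $\kappa>m-1$, a large fixed $L$ gives the required margin.

\paragraph{Monotone links.}
Let $K=2$ and $s=1$. Take $v=(e_1-e_2)/\sqrt2$ and $f(z)=z$. Linear interpolation between the intervals $[3i-1,3i+1]$, continued by constants outside them, gives a link for which the probability of class $1$ is nondecreasing. Reflection symmetry gives $\E[U\mid\Pi U]=\Pi U$, so the $i$th variance in~\eqref{eq:gain} is $\sigma^2\Pi_{ii}$. The trace of $\Pi$ is at most $m-1$. If $j$ minimizes $\Pi_{jj}$, the sum is at most
\[
 \sigma^2(m-1)\big(1+(\kappa-1)/n\big).
\]
This is less than $\kappa\sigma^2$ for a large fixed $n$.\qed

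\section{Proofs for the binary examples}\label{app:examples}
\begin{proof}[Proof of Proposition~\ref{prop:examples}]
(a) The span has dimension $k$ modulo affine functions, so Theorem~\ref{thm:dim} gives $N\le k$. For the lower bound, use the Fej\'er kernel
\[
 F(\theta)=\sum_{|l|<k}(1-|l|/k)\cos l\theta\ge0.
\]
Put $\theta_j=2\pi j/(2k-1)$. Then $F(0)=k$, and $\sum_{|j|<k}F(\theta+\theta_j)=2k-1$ for every $\theta$. Under the substitution $t=(1+\cos\theta)/2$, the function
\[
 w_i(t)=F(\theta-\theta_i)+F(\theta+\theta_i),\qquad0\le i<k,
\]
is a polynomial of degree at most $k-1$ that is nonnegative on $[0,1]$. Choose $\Phi_i$ with $\Phi_i''=w_i$.

Let $t_j$ correspond to $\theta_j$. Put $c_0=1$ and $c_j=2$ for $0<j<k$. Then $\sum_{j=0}^{k-1}c_jw_i(t_j)=4k-2$ and $c_iw_i(t_i)\ge2k$. Hence the matrix $(c_jw_i(t_j))$ is strictly diagonally dominant. It stays so after moving $t_0=1$ slightly into $(0,1)$. The fair refinement from $t_j$ to $t_j\pm\delta\sqrt{c_j}$ has value $\frac12\delta^2c_jw_i(t_j)+o(\delta^2)$ for $\Phi_i$. For small $\delta$, condition~\eqref{eq:diag} holds, and $N\ge D\ge k$.

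(b) Let $p<2$. Take any number of distinct points $a_j\in(0,1)$, and use the fair refinements from $a_j$ to $a_j\pm\delta$. For $\Phi_i(t)=|t-a_i|^p$, the diagonal values are $\delta^p$ and the other values are $O(\delta^2)$. Thus $D=\infty$.

Now let $\alpha=p-2\ge0$, and suppose~\eqref{eq:diag} holds for $\Phi_i(t)=|t-a_i|^p$. For a $C^2$ entropy we have $\nu_j(\Phi)=\int_0^1\Phi''\,d\mu_j$, where $\mu_j$ has density $\E(Q-t)_+-\E(P-t)_+\ge0$. Let $\mu=\sum_j\mu_j$ have total mass $|\mu|$. Put $w_i(t)=|t-a_i|^\alpha$ and $C_i=\int w_i\,d\mu>0$, and order the indices so that $C_1$ is smallest.

Integrating $|a_1-a_i|^\alpha\le2^\alpha(w_1+w_i)$ gives $|a_1-a_i|^\alpha|\mu|\le2^{\alpha+1}C_i$. Since $w_i\le2^\alpha(w_1+|a_1-a_i|^\alpha)$, we obtain
\[
 \frac{w_i}{C_i}\le2^\alpha\frac{w_1}{C_1}+\frac{2^{2\alpha+1}}{|\mu|}.
\]
Condition~\eqref{eq:diag} says that $\int w_i\,d\mu_i>C_i/2$. Integrate the last display against $\mu_i$ and sum over $i$. This gives $n/2<2^\alpha+2^{2\alpha+1}$. So $D$ is finite, and Theorem~\ref{thm:char} shows that $N$ is finite.
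\end{proof}

\begin{thebibliography}{99}\small
\bibitem{bateni} M.~Bateni, Z.~Hadizadeh, M.~Hajiaghayi, M.~JafariRaviz, and S.~Taherijam. Omniprediction with the minimum number of linear scores. arXiv:2611.30625, 2026.
\bibitem{imitating} S.~Casacuberta, P.~Gopalan, V.~Kanade, O.~Reingold, K.~Stavropoulos, and P.~Tankala. Agnostic learning by imitating. arXiv:2611.05346, 2026.
\bibitem{cw} Y.~Chen and B.~Waggoner. Informational substitutes. In \emph{FOCS}, 2016. arXiv:1703.08636.
\bibitem{cjmw} Y.~Cheng, Z.~Jiang, K.~Munagala, and K.~Wang. Group fairness in committee selection. In \emph{EC}, 2019.
\bibitem{oil} H.~de~Oliveira, Y.~Ishii, and X.~Lin. Robust aggregation of correlated information. arXiv:2106.00088, version of September 2026.
\bibitem{gw} B.~G\"artner and E.~Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. \emph{Discrete \& Computational Geometry}, 25:569--590, 2001.
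\bibitem{gt} I.~Gibbs and R.~J. Tibshirani. Sample-efficient omniprediction for proper losses. In \emph{COLT}, 2026. arXiv:2510.12769.
\bibitem{ggks} A.~Gollakota, P.~Gopalan, A.~R. Klivans, and K.~Stavropoulos. Agnostically learning single-index models using omnipredictors. In \emph{NeurIPS}, 2023.
\bibitem{gkrsw} P.~Gopalan, A.~T. Kalai, O.~Reingold, V.~Sharan, and U.~Wieder. Omnipredictors. In \emph{ITCS}, 2022.
\bibitem{lossoi} P.~Gopalan, L.~Hu, M.~P. Kim, O.~Reingold, and U.~Wieder. Loss minimization through the lens of outcome indistinguishability. In \emph{ITCS}, 2023.
\bibitem{hty} L.~Hu, K.~Tian, and C.~Yang. Omnipredicting single-index models with multi-index models. In \emph{STOC}, 2025. arXiv:2411.13083.
\bibitem{ls} M.~Langberg and L.~J. Schulman. Universal $\varepsilon$-approximators for integrals. In \emph{SODA}, 2010.
\bibitem{nwf} G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher. An analysis of approximations for maximizing submodular set functions---I. \emph{Mathematical Programming}, 14:265--294, 1978.
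\bibitem{rok} J.~Rivkin, P.~Okoroafor, and M.~P. Kim. The sample complexity of multi-class omniprediction. arXiv:2612.32399, 2026.
\bibitem{scarf} H.~E. Scarf. The core of an $N$ person game. \emph{Econometrica}, 35:50--69, 1967.
\bibitem{vw} A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\end{thebibliography}
\end{document}
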